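\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mbr}{\mathbf r}
\newcommand{\mbc}{\mathbf c}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rowsum}{rowsum}
\DeclareMathOperator{\colsum}{colsum}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp lower bounds for Sinkhorn errors from two steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 15A45, 65F35, 46L05.}
\keywords{Matrix scaling, operator scaling, Sinkhorn limits, finite termination.}

\begin{document}

\begin{abstract}
Alternate row and column scaling is known to stop within two steps or never.
It is proved that the first two errors give an explicit lower bound for every later error.
For all prescribed row and column sums, and all sufficiently small second errors,
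one positive matrix attains this bound at every step.
The bound also holds for operator scaling, which therefore stops within two steps or never.
For infinite matrices the two-step theorem remains true, but convergence can be arbitrarily fast.
\end{abstract}

\maketitle

\section{The Sinkhorn-Knopp algorithm and its errors}

Fix $m,n\geq 2$, and fix vectors $\mbr=(r_i)\in\mathbf R^m$ and $\mbc=(c_j)\in\mathbf R^n$
with positive coordinates and the same coordinate sum $s$.
A nonnegative $m\times n$ matrix with row sums $r_i$ and column sums $c_j$
is called \emph{$(\mbr,\mbc)$-doubly stochastic}.
The \emph{classical case} is the one in which $m=n$ and every $r_i$ and $c_j$ equals 1.

Suppose that $A$ is nonnegative and has no zero row or column.
Multiplying the $j$th column by $c_j/\colsum_j(A)$, for each $j$, gives the
\emph{column scaling} $\mathcal C(A)$.
Multiplying the $i$th row by $r_i/\rowsum_i(A)$, for each $i$, gives the
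\emph{row scaling} $\mathcal R(A)$.
The Sinkhorn-Knopp algorithm produces the matrices
\[
A_0=A,\qquad A_1=\mathcal C(A_0),\qquad A_2=\mathcal R(A_1),\qquad A_3=\mathcal C(A_2),\qquad\ldots.
\]
Transposition covers the version that starts with the rows.
For $k\geq1$, the \emph{error} $e_k\geq0$ is defined by
\[
e_k^2=
\begin{cases}
\dfrac1s\displaystyle\sum_{i=1}^m\frac{(\rowsum_i(A_k)-r_i)^2}{r_i}&\text{if $k$ is odd,}\\[3ex]
\dfrac1s\displaystyle\sum_{j=1}^n\frac{(\colsum_j(A_k)-c_j)^2}{c_j}&\text{if $k$ is even.}
\end{cases}
\]
It vanishes exactly when $A_k$ is $(\mbr,\mbc)$-doubly stochastic.
The vectors $\mbr$ and $\mbc$ will enter our estimates only through the numbers
\[
\theta_k=
\begin{cases}
\sqrt{s/\min_i r_i-1}&\text{if $k$ is odd,}\\
\sqrt{s/\min_j c_j-1}&\text{if $k$ is even,}
\end{cases}
\qquad\text{and}\qquad
\gamma_k=\theta_k-\frac1{\theta_k}.
\]
We have $\theta_k\geq1$ and $\gamma_k\geq0$. In the classical case, $\theta_k=\sqrt{n-1}$.

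For example, in the classical case with $n=3$,
\[
\begin{pmatrix}0&4&4\\1&1&1\\1&1&1\end{pmatrix}
\to
\begin{pmatrix}0&2/3&2/3\\1/2&1/6&1/6\\1/2&1/6&1/6\end{pmatrix}
\to
\begin{pmatrix}0&1/2&1/2\\3/5&1/5&1/5\\3/5&1/5&1/5\end{pmatrix}
\to\cdots,
\]
and $1/e_k=(2^k+1)\sqrt2$.
Theorem~\ref{thm:main} will show that no $3\times3$ matrix with the same $e_1$ and $e_2$
has a smaller error at any step.

In the classical case, Sinkhorn and Knopp~\cite{SK} showed that the algorithm converges
for every matrix with positive permanent.
Nathanson~\cite{N1} showed that for $2\times2$ matrices it stops within two steps or never.
Larger matrices that need exactly two steps were found by Ekhad and Zeilberger~\cite{EZ}
and by Nathanson~\cite{N2}.
Cohen and Nathanson~\cite{CN} proved the two-step theorem for all $m$, $n$, $\mbr$, and $\mbc$:
\begin{equation}\label{twostep}
\text{if $e_L=0$ for some $L$, then $e_2=0$.}
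\end{equation}
Reffel~\cite{R} had obtained this theorem earlier, in the language of iterative proportional fitting.
It gives no information when $e_L$ is small but not zero.

There is also much work on rates of convergence.
Franklin and Lorenz~\cite{FL} proved geometric upper bounds for positive matrices.
Knight~\cite{K} and Qu, Galichon, Gao, and Ugander~\cite{QGGU} described the asymptotic rate
through the spectrum of the limit matrix.
He~\cite{H} proved a global spectral upper bound, and lower bounds for particular families of matrices.
The lower bounds below apply to every matrix. They do not refer to the limit, or require it to exist.

We strengthen~\eqref{twostep} to a sharp inequality. If $e_2>0$, then the numbers
\begin{equation}\label{J}
J_k=\frac{e_k}{e_{k+1}}+\frac{e_{k+1}}{e_k}+\gamma_ke_{k+1}+\gamma_{k+1}e_k-e_ke_{k+1}
\end{equation}
form a nonincreasing sequence, and $e_k\geq1/Y_k$ for all $k$, where
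\begin{equation}\label{Y}
Y_1=\frac1{e_1},\qquad Y_2=\frac1{e_2},\qquad Y_{k+1}=J_1Y_k-Y_{k-1}-\gamma_{k+1}\quad(k\geq2).
\end{equation}
In the classical case we deduce that
\begin{equation}\label{classical}
\frac{e_k}{e_{k+1}}<\frac{e_1}{e_2}+n-1
\qquad\text{and}\qquad
e_2\leq n^{3/2}e_L^{1/(L-1)}
\end{equation}
for all $k\geq1$ and $L\geq2$.
These results are Theorem~\ref{thm:main}.
We prove them for all positive maps between finite-dimensional $C^*$-algebras.
Thus they, and~\eqref{twostep}, hold for the operator scaling algorithms of Gurvits~\cite{G} and Franks~\cite{F}.

For every $\mbr$ and $\mbc$, every possible $e_1>0$, and every positive $e_2$ below an explicit threshold,
there is a positive matrix with $e_k=1/Y_k$ for all $k$ (Theorem~\ref{thm:sharp}).
In~\eqref{classical}, the exponent $1/(L-1)$ is best possible,
and $n-1$ cannot be replaced by a number less than $n-2$.
Theorem~\ref{thm:l1} gives the corresponding estimate for the $\ell^1$ error,
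where the additive term has exact order $n^{3/2}$.
Theorem~\ref{thm:infinite} shows that infinite matrices satisfy~\eqref{twostep}
but admit no lower bound of this kind.

\section{Scaling positive maps}

Let $\fA$ and $\fB$ be finite direct sums of complex matrix algebras, each of dimension at least 2.
Give each a faithful tracial state, that is, a combination $\tau$ of the traces of the summands,
with positive coefficients, such that $\tau(1)=1$. Write $\|x\|_2=\tau(x^*x)^{1/2}$.
If $\mu$ is the least value of $\tau$ on a nonzero projection of $\fA$, then $0<\mu\leq1/2$, and we put
\[
\theta(\fA)=\sqrt{1/\mu-1}.
\]
Let $\theta_k=\theta(\fA)$ for odd $k$, let $\theta_k=\theta(\fB)$ for even $k$,
and let $\gamma_k=\theta_k-1/\theta_k$.

A linear map $\Phi:\fB\to\fA$ is \emph{positive} if it preserves positive semidefiniteness.
Its adjoint, defined by $\tau(x\Phi(y))=\tau(\Phi^*(x)y)$, is then positive as well.
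We assume that $\Phi(1)$ and $\Phi^*(1)$ are invertible,
and we call $\Phi$ \emph{doubly stochastic} if both equal 1.
A \emph{row scaling} of $\Phi$ is a map
\[
y\mapsto u^*\Phi(y)u,\qquad\text{where $u\in\fA$ and $u^*\Phi(1)u=1$.}
\]
A \emph{column scaling} of $\Phi$ is a map
\[
y\mapsto\Phi(vyv^*),\qquad\text{where $v\in\fB$ and $v^*\Phi^*(1)v=1$.}
\]
Taking adjoints interchanges the two operations.
Both preserve our invertibility assumption, since $\Phi$ and $\Phi^*$ send
positive definite elements to positive definite elements.

A \emph{scaling sequence} is a sequence $\Phi_0=\Phi,\Phi_1,\Phi_2,\ldots$ in which $\Phi_k$ is
a column scaling of $\Phi_{k-1}$ for odd $k$, and a row scaling of $\Phi_{k-1}$ for even $k$.
Any admissible factor $u$ or $v$ may be chosen at each step.
For $k\geq1$, put $g_k=\Phi_k(1)$ if $k$ is odd, and $g_k=\Phi_k^*(1)$ if $k$ is even.
Then $g_k$ is positive definite and $\tau(g_k)=1$. Define
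\[
e_k=\|g_k-1\|_2
\qquad\text{and}\qquad
b_k=\tau(g_k^{-1})-1=\tau\bigl(g_k^{-1}(g_k-1)^2\bigr).
\]
Each of these numbers is zero if $\Phi_k$ is doubly stochastic, and positive otherwise.

This setting contains the following three algorithms.

\emph{Matrix scaling.}
Take $\fA=\mathbf C^m$ and $\fB=\mathbf C^n$, with weights $r_i/s$ and $c_j/s$.
Associate to $A=(a_{i,j})$ the map $\Phi(y)_i=r_i^{-1}\sum_ja_{i,j}y_j$.
Then $\Phi^*(x)_j=c_j^{-1}\sum_ia_{i,j}x_i$, and $\Phi_k$ is the map associated to $A_k$.
The coordinates of $g_k$ are $\rowsum_i(A_k)/r_i$ for odd $k$ and $\colsum_j(A_k)/c_j$ for even $k$.
The numbers $e_k$ and $\theta_k$ are those of Section~1.

\emph{Operator scaling.}
Take $\fA=\fB=M_n$ with the normalized trace, and use positive definite $u$ and $v$.
This is the algorithm of Gurvits~\cite{G}. Here $\theta_k=\sqrt{n-1}$.

\emph{Operator scaling with prescribed marginals.}
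Let $P=\diag(p_1,\ldots,p_n)$ and $Q=\diag(q_1,\ldots,q_m)$ have trace 1 and positive nonincreasing diagonals.
Franks~\cite{F} scales a completely positive map $T:M_n\to M_m$ by upper triangular matrices,
enforcing $T(P)=1$ and $T^*(Q)=1$ in turn.
We use a weighted form of his reduction~\cite[Section 3]{F}. With $p_{n+1}=0$, put
\[
\fB=\bigoplus_{j:\,p_j>p_{j+1}}M_j,\qquad \tau\bigl((x_j)_j\bigr)=\sum_j(p_j-p_{j+1})\Tr x_j.
\]
Let $G_P:M_n\to\fB$ list the leading principal submatrices of these sizes.
This map is positive, unital, and injective.
Its adjoint with respect to $\tau$ and $\Tr$ satisfies $G_P^*(1)=P$, and
$G_P(v^*Xv)=G_P(v)^*G_P(X)G_P(v)$ for upper triangular $v$.
Define $\fA$ and $G_Q$ from $Q$ in the same way.
Then $T\mapsto G_QTG_P^*$ turns the triangular scaling steps into row and column scalings,
and $G_QTG_P^*$ is doubly stochastic exactly when $T(P)=1$ and $T^*(Q)=1$.

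\section{Lower bounds from two scalings}

The first lemma combines the bound of Wolkowicz and Styan~\cite{WS} for a largest eigenvalue
with the bound of Bai and Golub~\cite{BG} for the trace of an inverse.
We include a proof because our traces are weighted.

\begin{lemma}\label{lem:inverse}
Let $g\in\fA$ be positive definite, with $\tau(g)=1$ and $e=\|g-1\|_2>0$.
Let $\theta=\theta(\fA)$. Then $e<\theta$ and
\[
\tau(g^{-1})-1\geq\frac{e^2}{(1+\theta e)(1-e/\theta)}.
\]
Equality holds if every eigenvalue of $g$ is $1+\theta e$ or $1-e/\theta$.
\end{lemma}

\begin{proof}
Put $\alpha=1-e/\theta$ and $\beta=1+\theta e$.
Let $M$ be the largest eigenvalue of $g$, let $p$ be its spectral projection, and let $w=\tau(p)$.
By the Cauchy-Schwarz inequality,
\[
w(M-1)=\tau\bigl((g-1)(p-w)\bigr)\leq e\sqrt{w(1-w)}.
\]
Since $\sqrt{1/w-1}\leq\theta$, we get $M\leq\beta$.
Thus $\beta-g$ is positive semidefinite, and it is nonzero because its trace is $\theta e$. Hence
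\[
0<\tau\bigl(g(\beta-g)\bigr)=\theta e-e^2,
\]
so that $e<\theta$ and $\alpha>0$.

Let $q=(\beta-g)(g-\alpha)$. Then $\tau(q)=(\beta-1)(1-\alpha)-e^2=0$, and so
\begin{align*}
0&\leq\tau\bigl(g^{-1}(\beta-g)(g-\alpha)^2\bigr)=\tau(q)-\alpha\,\tau(g^{-1}q)\\
&=\alpha\bigl(1-\alpha-\beta+\alpha\beta\,\tau(g^{-1})\bigr)
=\alpha\bigl(\alpha\beta(\tau(g^{-1})-1)-e^2\bigr).
\end{align*}
This gives the inequality and the condition for equality.
\end{proof}

We also need Kadison's inequality. For matrix scaling it is just the convexity of the square.

\begin{lemma}\label{lem:kadison}
If $\Psi$ is a positive linear map between unital $C^*$-algebras and $\Psi(1)=1$,
then $\Psi(x)^2\leq\Psi(x^2)$ for every self-adjoint $x$.
\end{lemma}

\begin{proof}
See Kadison~\cite{Ka}.
\end{proof}

The next lemma relates three consecutive steps.
Its identity is a quantitative form of the orthogonality between a kernel and an image
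that Cohen and Nathanson~\cite{CN} used.

\begin{lemma}\label{lem:three}
Let $k\geq2$, and let $u$ be the factor used to pass from $\Phi_{k-1}$ to $\Phi_k$. Then
\begin{equation}\label{identity}
b_k=\tau\bigl((u^{-1}g_{k-1}u-1)(g_{k+1}-1)\bigr)
\end{equation}
and
\begin{equation}\label{three}
e_{k+1}^2\leq b_k\leq e_{k-1}e_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
We treat even $k$. For odd $k$ the same argument applies to the adjoint maps.
Put $\Psi=\Phi_k$. Then
\[
\Psi(1)=1,\qquad\Psi^*(1)=g_k,\qquad\Psi^*(x)=\Phi_{k-1}^*(uxu^*).
\]
Since $g_{k-1}=(uu^*)^{-1}$, the element $f=u^{-1}g_{k-1}u$ equals $(u^*u)^{-1}$.
It is self-adjoint and similar to $g_{k-1}$, so $\tau(f)=1$ and $\|f-1\|_2=e_{k-1}$.
Also $ufu^*=1$, and therefore
\[
\Psi^*(f)=\Phi_{k-1}^*(1)=1.
\]
The factor $v$ in the next step satisfies $vv^*=g_k^{-1}$, so $g_{k+1}=\Psi(g_k^{-1})$. Hence
\[
\tau(fg_{k+1})=\tau\bigl(\Psi^*(f)g_k^{-1}\bigr)=\tau(g_k^{-1}).
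\]
Subtracting 1 gives~\eqref{identity}, and the Cauchy-Schwarz inequality gives $b_k\leq e_{k-1}e_{k+1}$.
Finally, by Lemma~\ref{lem:kadison},
\[
1+e_{k+1}^2=\tau\bigl(\Psi(g_k^{-1})^2\bigr)\leq\tau\bigl(\Psi(g_k^{-2})\bigr)=\tau(g_kg_k^{-2})=1+b_k.
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Phi:\fB\to\fA$ be a positive map with $\Phi(1)$ and $\Phi^*(1)$ invertible,
and let $e_1,e_2,\ldots$ be the errors of a scaling sequence of $\Phi$.
Suppose that $e_2>0$. Then $e_k>0$ for all $k\geq1$.
Moreover, with $J_k$ and $Y_k$ defined by~\eqref{J} and~\eqref{Y}:
\begin{enumerate}
\item[(i)] $J_1\geq J_2\geq J_3\geq\cdots\geq2$.
\item[(ii)] For all $k\geq1$, we have $Y_k>0$ and $e_k\geq1/Y_k$.
\item[(iii)] For all $k\geq1$,
\[
\frac{e_k}{e_{k+1}}<J_1\leq\frac{e_1}{e_2}+\theta_1\theta_2.
\]
\item[(iv)] For all $L\geq2$, we have $e_2\leq\theta_1(1+\theta_2^2)\,e_L^{1/(L-1)}$.
\end{enumerate}
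\end{theorem}

If the second inequality in~\eqref{key} below is an equality, it becomes a recurrence
of the type studied by Quispel, Roberts, and Thompson~\cite{QRT}, and $J_k$ is its conserved quantity.
The two inequalities in~\eqref{key} together make this quantity monotone.

\begin{proof}
If $k\geq2$ and $e_k>0$, then $b_k>0$, and~\eqref{three} shows that $e_{k-1}$ and $e_{k+1}$ are positive.
Thus all errors are positive. Put
\[
y_k=\frac1{e_k}\qquad\text{and}\qquad
q_k=(y_k+\theta_k)\Bigl(y_k-\frac1{\theta_k}\Bigr)=y_k^2+\gamma_ky_k-1.
\]
Lemma~\ref{lem:inverse}, applied in $\fA$ or $\fB$, gives $q_k>0$ and $b_k\geq1/q_k$.
By~\eqref{three},
\begin{equation}\label{key}
y_{k-1}\leq y_{k+1}\leq\frac{q_k}{y_{k-1}}\qquad(k\geq2).
\end{equation}
Definition~\eqref{J} reads
\[
y_ky_{k+1}J_k=y_k^2+y_{k+1}^2+\gamma_ky_k+\gamma_{k+1}y_{k+1}-1.
\]
Since $\gamma_{k-1}=\gamma_{k+1}$, it follows that
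\begin{align}
y_kJ_{k-1}&=y_{k-1}+\gamma_{k+1}+\frac{q_k}{y_{k-1}}\qquad(k\geq2),\label{back}\\
y_kJ_k&=y_{k+1}+\gamma_{k+1}+\frac{q_k}{y_{k+1}}\qquad(k\geq1).\label{forward}
\end{align}

(i) Subtracting these equations and using~\eqref{key}, we obtain
\begin{equation}\label{difference}
y_k(J_{k-1}-J_k)=(y_{k+1}-y_{k-1})\Bigl(\frac{q_k}{y_{k-1}y_{k+1}}-1\Bigr)\geq0.
\end{equation}
Suppose that $J_l<2$ for some $l$.
By~\eqref{back} and~\eqref{key}, we have $y_kJ_{k-1}\geq2y_{k-1}$.
Hence $e_k/e_{k-1}\leq J_l/2<1$ for all $k>l$, and so $e_k\to0$.
But $J_l\geq J_k\geq2-e_ke_{k+1}$ for $k\geq l$, by~\eqref{J}.
Letting $k\to\infty$ gives a contradiction.

(ii) By~\eqref{key},~\eqref{back}, and~(i),
\[
y_{k+1}\leq J_{k-1}y_k-y_{k-1}-\gamma_{k+1}\leq J_1y_k-y_{k-1}-\gamma_{k+1}.
\]
The differences $d_k=Y_k-y_k$ therefore satisfy $d_1=d_2=0$ and
\[
d_{k+1}-d_k\geq(J_1-2)d_k+(d_k-d_{k-1}).
\]
Since $J_1\geq2$, induction gives $d_{k+1}\geq d_k\geq0$. Thus $Y_k\geq y_k>0$.

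(iii) Equation~\eqref{forward} gives $e_k/e_{k+1}=y_{k+1}/y_k<J_k\leq J_1$.
Next, $J_1=e_1/e_2+F(e_1)$, where
\[
F(x)=\frac{e_2}x+\gamma_1e_2+(\gamma_2-e_2)x
\]
is convex for $x>0$. Define $T>0$ by
\[
T^2=e_2^2q_2=1+\gamma_2e_2-e_2^2=(\theta_2-e_2)\Bigl(e_2+\frac1{\theta_2}\Bigr).
\]
We have $y_1^2\leq q_2$ by~\eqref{key}, and $e_1<\theta_1$ by Lemma~\ref{lem:inverse}.
Thus $e_2/T\leq e_1<\theta_1$, and it suffices to bound $F$ at these two endpoints. We have
\[
F(\theta_1)=\theta_1\gamma_2<\theta_1\theta_2
\qquad\text{and}\qquad
F(e_2/T)=2T+\gamma_1e_2-\frac1T.
\]
By the inequality of arithmetic and geometric means,
\[
2T\leq\theta_1(\theta_2-e_2)+\frac1{\theta_1}\Bigl(e_2+\frac1{\theta_2}\Bigr)
=\theta_1\theta_2+\frac1{\theta_1\theta_2}-\gamma_1e_2.
\]
In particular $T\leq\theta_1\theta_2$, and so
\[
F(e_2/T)\leq\theta_1\theta_2+\frac1{\theta_1\theta_2}-\frac1T\leq\theta_1\theta_2.
\]

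(iv) Let $K=\theta_1(1+\theta_2^2)$.
Since $e_1<\theta_1$ and $e_2<\theta_2$, part~(iii) gives $e_k/e_{k+1}\leq K/e_2$.
Multiplying over $2\leq k<L$ gives $e_2^{L-1}\leq K^{L-2}e_L$.
As $K\geq1$, the result follows.
\end{proof}

In the $3\times3$ example of Section~1, we have $J_1=5/2$ and $\gamma_k=1/\sqrt2$,
and the solution of~\eqref{Y} is $Y_k=(2^k+1)\sqrt2$.

\section{Extremal matrices}

Lemma~\ref{lem:inverse} shows that $e_1<\theta_1$,
so the next theorem covers every possible positive value of the first error.

\begin{theorem}\label{thm:sharp}
Let $\mbr$ and $\mbc$ be as in Section~1, and suppose that
\begin{equation}\label{range}
0<x<\theta_1\qquad\text{and}\qquad
0<z<\min\left(\frac{x}{\theta_2(\theta_1-x)},\ \frac{\theta_1\theta_2x}{1+\theta_1x}\right).
\end{equation}
Then there is a positive $m\times n$ matrix with $e_1=x$ and $e_2=z$ such that
$J_k=J_1$ and $e_k=1/Y_k$ for all $k\geq1$.
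\end{theorem}

\begin{proof}
We may assume that $s=1$, that $r_1=\min_ir_i$, and that $c_1=\min_jc_j$. The vectors
\[
\phi=(\theta_1,-1/\theta_1,\ldots,-1/\theta_1)\in\mathbf R^m,\qquad
\psi=(\theta_2,-1/\theta_2,\ldots,-1/\theta_2)\in\mathbf R^n
\]
satisfy $\tau(\phi)=\tau(\psi)=0$ and $\tau(\phi^2)=\tau(\psi^2)=1$.
Suppose that $f,h\in\mathbf R^m$ satisfy
\begin{equation}\label{fh}
f_i>0,\qquad-1/\theta_2<h_i<\theta_2,\qquad\tau(f)=1,\qquad\tau(fh)=0.
\end{equation}
Then the matrix $A$ with coordinates
\begin{equation}\label{family}
a_{i,j}=r_ic_jf_i(1+h_i\psi_j)
\end{equation}
is positive, and has column sums $c_j$ and row sums $r_if_i$. Consequently
\[
A_1=A,\qquad g_1=f,\qquad A_2=\bigl(r_ic_j(1+h_i\psi_j)\bigr),\qquad g_2=1+\tau(h)\psi.
\]

Choose $f=1+x\phi$ and $h=z(1-\phi/x)$.
Then~\eqref{range} implies~\eqref{fh}, and $\tau(h)=z$. Thus $e_1=x$ and $e_2=z$.

The ratio $a_{i,j}/(r_ic_j)$ depends only on whether $i=1$ and whether $j=1$,
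and scaling preserves this property.
Hence there are real numbers $x_k$ such that $g_k=1+x_k\phi$ for odd $k$ and $g_k=1+x_k\psi$ for even $k$.
Identity~\eqref{identity} becomes $x_{k-1}x_{k+1}=b_k$.
Since $x_1,x_2>0$, induction gives $x_k>0$, and so $x_k=e_k$ for all $k$.

The coordinates of $g_k$ are therefore $1+\theta_ke_k$ and $1-e_k/\theta_k$,
and equality holds in Lemma~\ref{lem:inverse}. It follows that
\begin{equation}\label{equality}
e_{k-1}e_{k+1}=\frac{e_k^2}{1+\gamma_ke_k-e_k^2}\qquad(k\geq2),
\end{equation}
that is, $y_{k-1}y_{k+1}=q_k$.
Now~\eqref{difference} shows that $J_k$ is constant,
and~\eqref{back} shows that $y_k$ satisfies the recurrence~\eqref{Y}.
\end{proof}

The same examples exist for every pair $\fA$, $\fB$.
Projections of least trace give unital embeddings $\iota:\mathbf C^2\to\fA$ and $\iota':\mathbf C^2\to\fB$.
If $\Phi$ is the $2\times2$ example for the induced weights,
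then $\iota\Phi\iota'^*$, scaled by positive definite factors, has the same errors as $\Phi$.
We make no claim of equality outside the range~\eqref{range}.

Theorem~\ref{thm:sharp} also limits possible improvements of parts (iii) and (iv) of Theorem~\ref{thm:main}.
By~\eqref{equality},
\[
\frac{e_2}{e_3}=\frac{e_1}{e_2}+x(\gamma_2-z).
\]
Letting $z\to0$ and then $x\to\theta_1$ shows that $\theta_1\theta_2$ in~(iii)
cannot be replaced by a number less than $\theta_1\gamma_2$.
In the classical case these two numbers are $n-1$ and $n-2$.
For fixed $x$ and $L$, equation~\eqref{equality} gives $e_L\sim z^{L-1}/x^{L-2}$ as $z\to0$.
Hence the exponent in~(iv) cannot be increased, whatever the constant.

For matrices one often uses the \emph{$\ell^1$ error} $\delta_k=\tau(|g_k-1|)$; see Pukelsheim~\cite{P}.
Its dependence on $n$ is different.

\begin{theorem}\label{thm:l1}
In the classical case, if $\delta_2>0$, then
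\[
\frac{\delta_k}{\delta_{k+1}}\leq\frac n2\cdot\frac{\delta_1}{\delta_2}+(n-1)\sqrt{\frac n2}
\qquad\text{for all $k\geq1$.}
\]
The exponent $3/2$ in the second term is best possible:
for odd $n\geq7$ there are positive $n\times n$ matrices with $\delta_1/\delta_2\leq3$
and $\delta_3/\delta_4\sim n^{3/2}/9$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The positive coordinates of $g_k-1$ have sum $n\delta_k/2$, and the negative ones have sum $-n\delta_k/2$.
Therefore $ne_k^2\leq2(n\delta_k/2)^2$.
Together with the Cauchy-Schwarz inequality, this gives $\delta_k\leq e_k\leq\sqrt{n/2}\,\delta_k$.
The upper bound now follows from Theorem~\ref{thm:main}(iii).

For the examples, write $\theta=\sqrt{n-1}>2$ and $\gamma=\theta-1/\theta$.
Use~\eqref{family} with $r_i=c_j=1/n$, which gives the same vectors $g_k$ as $r_i=c_j=1$, and with
\[
h_1=-\frac1{2\theta},\qquad h_i=\frac\theta2+(-1)^i\quad(2\leq i\leq n).
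\]
Since $h$ takes both signs, there is a vector $f$ for which~\eqref{fh} holds.
We have $\tau(h)=\gamma/2$ and $\tau(|\psi|)=2\theta/n$. Thus
\[
g_2=1+\frac\gamma2\psi,\qquad\delta_2=\frac{n-2}n,\qquad b_2=\frac{\gamma^2}{4+\gamma^2}\to1,
\]
where $b_2$ is given by the equality case of Lemma~\ref{lem:inverse}.
Since $\delta_1\leq2$, we get $\delta_1/\delta_2\leq3$.

From $\tau(\psi/g_2)=-2b_2/\gamma$ we obtain
\[
g_3(i)=\tau\Bigl(\frac{1+h_i\psi}{g_2}\Bigr)=1-b_2\Bigl(\frac{2h_i}\gamma-1\Bigr).
\]
Hence $g_3(1)\to2$, and $|g_3(i)-1|\sim2/\sqrt n$ uniformly for $i\geq2$. It follows that
\[
\delta_3\sim\frac2{\sqrt n}\qquad\text{and}\qquad
b_3=\frac1n\sum_{i=1}^n\frac{(g_3(i)-1)^2}{g_3(i)}\sim\frac9{2n}.
\]
Columns $2,\ldots,n$ remain equal at every step, so $g_4-1$ is a multiple of $\psi$.
By~\eqref{identity}, $g_4-1=(2b_3/\gamma)\psi$.
Therefore $\delta_4\sim18/n^2$, as required.
\end{proof}

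\section{Infinite matrices}

Now let the rows and columns be indexed by nonempty finite or countable sets,
and let $\mbr$ and $\mbc$ be positive vectors with sum 1.
Let $A$ be a nonnegative matrix with no zero row or column and with $\|A\|_1=\sum_{i,j}|a_{i,j}|<\infty$.
Then $A_k$, $g_k$, and $\delta_k$ are defined as before.

Two facts follow directly from the definitions, for $k\geq1$.
First, each coordinate of $g_{k+1}$ is a weighted mean of the coordinates of $1/g_k$.
Second,
\begin{equation}\label{monotone}
\delta_{k+1}\leq\|A_{k+1}-A_k\|_1=\delta_k,
\end{equation}
because the sums whose error is measured by $\delta_{k+1}$ are correct in $A_k$.

The next lemma adds a row whose mass stays in a new column until a prescribed step,
and then cancels almost all of the error.
Matrices of different sizes are compared by padding with zeros.

\begin{lemma}\label{lem:border}
Let $A$ be finite, let $N\geq2$ be even, and let $0<t<1$.
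Suppose that $(1-t)g_N(j)<1$ for all $j$.
There is a positive row vector $w$ with the following property.
For $0<\eta<1$, scale the matrix
\[
A'=\begin{pmatrix}A&0\\\eta^{N-1}w&t\end{pmatrix}
\quad\text{with}\quad
\mbr'=\bigl((1-t)\mbr,\,t\bigr),\quad\mbc'=\bigl((1-\eta^2)\mbc,\,\eta^2\bigr).
\]
Then, as $\eta\to0$,
\begin{enumerate}
\item[(i)] $\limsup\|A'_k-A_k\|_1\leq2t$ for $0\leq k<N$,
\item[(ii)] $\delta'_k\to2t$ for even $k$ with $2\leq k<N$,
\item[(iii)] $\delta'_N\to0$, and every coordinate of $g'_{N+2}$ tends to $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $p_j=c_j\bigl(1-(1-t)g_N(j)\bigr)/t$ are positive and have sum 1.
For odd $k$, let $D_k(j)$ be the product of $c_j/\colsum_j(A_l)$ over $l=0,2,\ldots,k-1$.
Put $w_j=p_j/D_{N-1}(j)$. We claim that, for odd $k<N$,
\begin{equation}\label{block}
A'_k=\begin{pmatrix}A_k+o(1)&0\\
\eta^{N-k}\bigl(\kappa_kw_jD_k(j)+o(1)\bigr)_j&\eta^2\end{pmatrix},
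\qquad\kappa_k=\Bigl(\frac t{1-t}\Bigr)^{(k-1)/2}.
\end{equation}
This is immediate for $k=1$. Suppose that it holds for some odd $k\leq N-3$.
The last row has sum $(1+o(1))\eta^2$, so row scaling multiplies it by $(t+o(1))\eta^{-2}$, and
\begin{equation}\label{evenblock}
A'_{k+1}\to\begin{pmatrix}(1-t)A_{k+1}&0\\0&t\end{pmatrix}.
\end{equation}
Column scaling then multiplies the $j$th old column by a factor that tends to
$c_j/\bigl((1-t)\colsum_j(A_{k+1})\bigr)$, and it returns the corner to $\eta^2$.
This proves~\eqref{block} for $k+2$.
Parts (i) and (ii) follow from~\eqref{block},~\eqref{evenblock}, and the definition of $A'$.

For $k=N-1$, the lower left block in~\eqref{block} is $\eta(\kappa_{N-1}p+o(1))$,
which dominates the corner. Hence
\[
A'_N\to\begin{pmatrix}(1-t)A_N&0\\tp&0\end{pmatrix}.
\]
The column sums of this limit are $(\mbc,0)$, so $\delta'_N\to0$.
By~\eqref{monotone}, also $\delta'_{N+1}\to0$.
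Since $\mbr'$ is a fixed positive vector of finite length, $g'_{N+1}\to1$ uniformly.
Taking weighted means of $1/g'_{N+1}$ gives $g'_{N+2}\to1$.
\end{proof}

\begin{theorem}\label{thm:infinite}
For the matrices of this section, the following hold.
\begin{enumerate}
\item[(i)] If $\delta_L=0$ for some $L\geq1$, then $\delta_2=0$.
\item[(ii)] For every sequence of positive numbers $\varepsilon_4,\varepsilon_5,\ldots$,
there are $A$, $\mbr$, and $\mbc$ such that $\delta_2\geq1/2$ and
$0<\delta_k\leq\varepsilon_k$ for all $k\geq4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For even $k\geq2$, rearranging a series of nonnegative terms gives
\[
\tau(g_{k-1}g_{k+1})=\sum_{i,j}\frac{g_{k-1}(i)A_k(i,j)}{g_k(j)}
=\sum_{i,j}\frac{A_{k-1}(i,j)}{g_k(j)}=\tau(1/g_k).
\]
By transposition, the identity holds for odd $k\geq3$ as well.
If $k\geq2$ and $g_{k+1}=1$, it gives $\tau(g_k+1/g_k-2)=0$, and so $g_k=1$.
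Descending induction and~\eqref{monotone} prove~(i).

(ii) For $l\geq2$, put $\rho_l=\min(\varepsilon_{2l},\varepsilon_{2l+1},1/2)$.
Let $t_2=1/2$, and choose $t_3,t_4,\ldots\in(0,1)$ such that
\[
12\sum_{j>l}t_j\leq\rho_l\qquad\text{for all $l\geq2$.}
\]
Start with the $1\times1$ matrix $A^{(1)}=(1)$, for which $g_4=1$.
For $l\geq2$, obtain $A^{(l)}$, $\mbr^{(l)}$, and $\mbc^{(l)}$ by applying Lemma~\ref{lem:border}
to $A^{(l-1)}$ with $N=2l$ and $t=t_l$. Take $\eta$ so small that $\eta^2\leq t_l$ and
\begin{gather*}
\|A^{(l)}_k-A^{(l-1)}_k\|_1\leq3t_l\qquad(0\leq k<2l),\\
\delta^{(l)}_{2l}\leq\rho_l/2,\qquad(1-t_{l+1})\max_jg^{(l)}_{2l+2}(j)<1.
\end{gather*}
The last condition permits the next application of the lemma.
For $l=2$, part~(ii) of the lemma allows us to require also that $\delta^{(2)}_2\geq3/4$.

Since $\sum t_l<\infty$, the vectors $\mbr^{(l)}$ and $\mbc^{(l)}$ converge in $\ell^1$
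to positive vectors $\mbr$ and $\mbc$ with sum 1.
For each $k$, the matrices $A^{(l)}_k$ also converge in $\ell^1$.
Let $A$ be the limit for $k=0$. Its diagonal is positive, so it has no zero row or column.
If $A^{(l)}_k\to A_k$ in $\ell^1$, then each row and column sum converges to a positive limit,
and so $A^{(l)}_{k+1}\to A_{k+1}$ in each coordinate.
By induction, $A_k$ is the $\ell^1$ limit of $A^{(l)}_k$ for every $k$.

For $l\geq2$ and $1\leq k\leq2l$, the equality in~\eqref{monotone} now gives
\[
|\delta_k-\delta^{(l)}_k|\leq6\sum_{j>l}t_j\leq\rho_l/2.
\]
Therefore $\delta_2\geq1/2$, and $\delta_{2l+1}\leq\delta_{2l}\leq\rho_l$ for all $l\geq2$.
By part~(i), no $\delta_k$ is zero.
\end{proof}

\end{document}
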